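# Which Masks Can Flip a Sign?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Rate Rewinding (LRR) outperforms Iterative Magnitude Pruning (IMP) on a single hidden ReLU neuron because irrelevant inputs allow the dense model to correct a wrong initial sign. This explanation compares only the dense mask with the ground truth mask. We ask which of the masks in between can correct the sign. For Gaussian inputs, we prove a sharp spectral criterion. For general data, we prove that the winning masks have no structure at all: every family of masks that keep an irrelevant input is exactly the family of winners for some data set. Our construction also shows that it is NP-hard to tell whether a winning ticket with $d^\gamma$ of the $d$ input weights exists, or whether not one weight can be removed at initialization. On the same data, dense training converges in polynomial time and LRR prunes down to one input weight without error.

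## 1 Introduction

A winning lottery ticket is a sparse mask that trains as well as the dense network from the same initialization (Frankle & Carbin, 2019). IMP searches for one by training, pruning, and resetting the surviving weights. LRR omits the reset (Renda et al., 2020).

Gadhikar & Burkholz (2024) traced the advantage of LRR to parameter signs. In their model, a neuron $a\phi(w^Tx)$ learns the target $\phi(x_1)$. If $w_1(0)<0<a(0)$, the neuron that sees only $x_1$ fails, whereas the neuron that also sees $d-1$ irrelevant Gaussian inputs flips the sign of $w_1$. LRR keeps the corrected sign, and IMP discards it.

A winning ticket must therefore contain weights that the target does not use. Which ones? One might expect that a few arbitrary extra weights suffice, or at least that keeping more of them never hurts. We show that both expectations are correct for iid Gaussian inputs and false in general, already for this neuron and this target.

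**Contributions.**

- For Gaussian irrelevant inputs that are independent of $x_1$, a pruned mask wins almost surely if and only if its irrelevant inputs have a direction of variance at most $2\operatorname{Var}(x_1)$. For the dense mask, the constant is $3$.
- For finite data sets, we determine all possible families of winning masks. The known failure of the ground truth mask is the only constraint.
- We prove that finding any winning ticket besides the dense network is NP-hard, even if the target is known and a very sparse ticket exists that trains in polynomial time.

### 1.1 Related Work

**Sign flips.** Gadhikar et al. (2025) show that no smooth reparameterization of the univariate neuron repairs $w_1(0)<0$. Like Gadhikar & Burkholz (2024), they analyze iid Gaussian inputs, for which all irrelevant inputs are interchangeable. Leroy et al. (2026) show that the balance between a neuron's incoming and outgoing weights decides whether it can be revived. In our setting, the balance moves a spectral threshold.

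**Barriers to finding tickets.** Fischer & Burkholz (2022) plant tickets, including one for $\phi(x)$, and find experimentally that pruning algorithms miss the sparsest ones. Kumar et al. (2024) prove that a sparse network needs a strongly data dependent mask to interpolate noisy data robustly. Their barrier does not restrict methods that train the dense network first. Ours restricts every polynomial time method. Sparse regression (Natarajan, 1995) and fitting a ReLU to arbitrary labels (Goel et al., 2021) are NP-hard because a good predictor is hard to find. In our instances, the optimal predictor is known and has one input weight.

**Learning a single neuron.** Yehudai & Shamir (2020) prove convergence with high probability for spherically symmetric inputs, with constant probability for well spread inputs, and failure on adversarial data. We use their gradient correlation inequality. Mousavi-Hosseini et al. (2023) show that anisotropy can obstruct spherical gradient flow for link functions of higher information exponent. Neither work compares masks. Separating norm from direction near the origin is standard (Maennel et al., 2018; Boursier et al., 2022), and our monotone normalized loss is analogous to the normalized margin of Lyu & Li (2020).

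## 2 Winning Masks of a Single Hidden Neuron Network

**Intuition.** A neuron with the wrong sign reduces its loss by shrinking. While it shrinks, it turns towards a direction in which its output is small. This direction depends on the mask. If it activates a sample with a positive label, that sample can pull $w_1$ across zero. Otherwise, the neuron keeps shrinking.

**Problem set-up.** Let $\phi(t)=\max\{t,0\}$, $f(x)=a\phi(w^Tx)$ with $x\in\mathbb R^d$, $d\geq2$, and $y=\phi(x_1)$. We write $\mathbb E$ for the average over $n$ samples or, in Section 2.1, for a Gaussian expectation. The loss is $\mathcal L=\frac12\mathbb E(f(x)-y)^2$, and $\mathcal L_0=\frac12\mathbb E y^2$ is the loss of the zero function.

A *mask* is a set $S\subseteq I=\{2,\dots,d\}$ of irrelevant inputs that are kept in addition to $x_1$. Thus $I$ is the dense mask and $\emptyset$ is the ground truth mask. To train $S$ from $(a,w)$, we set the pruned weights to zero and run the gradient flow

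$$
\dot w=-a g,\qquad \dot a=-w^Tg,\qquad g=\Pi_S\,\mathbb E\big[\phi'(w^Tx)(f(x)-y)\,x\big], \tag{1}
$$

where $\Pi_S$ projects onto the kept coordinates. Solutions are absolutely continuous, and $\phi'(0)\in[0,1]$ may depend on the time and the sample. Our results hold for every solution.

A mask *wins* if $\mathcal L(t)\to0$. It *loses* if $\mathcal L(t)\ge\mathcal L_0$ for all $t$. As in Gadhikar & Burkholz (2024), the dense network starts balanced, $|a(0)|=\|w(0)\|$. Then $a$ cannot change its sign under any mask, so we only consider $a(0)>0$.

The mask $\emptyset$ loses if $w_1(0)<0$, since $\dot w_1=-a^2\mathbb E[\phi(-x_1)^2]\,w_1$ keeps $w_1$ negative. It wins if $w_1(0)>0$, since then $\frac{d}{dt}(aw_1)=(a^2+w_1^2)\,\mathbb E[y^2]\,(1-aw_1)$.

### 2.1 A spectral criterion for Gaussian inputs

Scaling all inputs by the same factor only rescales time, so we normalize $\operatorname{Var}(x_1)=1$.

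**Theorem 2.1.** *Let $x_1\sim\mathcal N(0,1)$ and $(x_i)_{i\in I}\sim\mathcal N(0,\Sigma)$ be independent, with $\Sigma$ positive definite. Let $w(0)$ have a positive density on $\mathbb R^d$ and let $a(0)=\|w(0)\|$. A nonempty mask $S$ wins with probability one if and only if the principal submatrix $\Sigma_S$ satisfies*

$$
\lambda_{\min}(\Sigma_S)\le\begin{cases}2&\text{if } S\ne I,\\ 3&\text{if } S=I.\end{cases}
$$

*If $a(0)$ is reset to the norm of the masked weights, the threshold is $3$ for every nonempty mask.*

The proof is in Appendix A.2, and the constants have a simple explanation. In a suitable time scale $\tau$, a collapsing neuron has $|w_1|\approx e^{-\tau}$, while its irrelevant weights $u$ decay like $e^{-\lambda_{\min}\tau}$. The relative pull of the labels on $w_1$ is of order $\|u\|/(a w_1^2)$. The denominator decays at rate $2$ if $a$ has a positive limit, and at rate $3$ if $a$ shrinks together with $w$.

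### 2.2 Every family of masks can be the family of winners

We now turn to finite data sets. Call $w$ *dead* if $w^Tx\le0$ for all samples with a positive label. Let $Q(w)=\frac12\mathbb E\,\phi(w^Tx)^2$ and $\hat w=w/\|w\|$. The following lemma rules out collapse on arbitrary data.

**Lemma 2.2.** *Consider $n$ samples of norm at most $R$ whose smallest positive label is $y_*$. Train a mask with $a(0)\ge\|w(0)\|>0$. Suppose that, at some time $t_0$, we have $Q(\hat w(t_0))<Q(v)$ for every dead unit vector $v$ supported on the kept coordinates. Then, for all $t\ge t_0$, the vector $w(t)$ is not dead and*

$$
a(t)\|w(t)\|\ge\tfrac12\min\Big\{a(t_0)\|w(t_0)\|,\ \frac{y_*^2}{13nR^2}\Big\}.
$$

We study starting points with the sign pattern that separates LRR from IMP:

$$
\Omega_M=\{(a,w):\ w_1\le-1/M,\ \ \|w\|\le M,\ \ a\ge\|w\|\}.
$$

For $w(0)\sim\mathcal N(0,\mathbf I/d)$, $a(0)=\|w(0)\|$, and $M\ge10$, the Gaussian density bound and Markov's inequality give

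$$
\mathbb P(\Omega_M)\ge\tfrac12-\sqrt d/M. \tag{2}
$$

For large $M$, this covers nearly all initializations with $w_1(0)<0$.

**Theorem 2.3.** *Let $\mathcal F$ be any family of nonempty subsets of $I$, described by a formula in disjunctive normal form with $T$ terms. For every integer $M\ge5d+Td^2$, there are $3d-1+T$ samples with labels $\phi(x_1)$ such that, from every starting point in $\Omega_M$:*

- *every $S\in\mathcal F$ wins, with $\mathcal L(t)\le\mathcal L(0)\exp(-t/M^C)$ for an absolute constant $C$;*
- *every $S\notin\mathcal F$ loses.*

Every family has such a formula with $T\le|\mathcal F|$. Since $\emptyset$ always loses, the theorem lists all possible families of winners. In the construction (Appendix A.3), samples with label zero turn the shrinking neuron into a direction that encodes its mask. Samples with small positive labels then test this direction.

### 2.3 Finding a winning ticket is NP-hard

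The direction of the shrinking neuron can also encode whether the mask solves a combinatorial problem.

**Theorem 2.4.** *Fix $\gamma\in(0,1)$. Given a graph on $N$ vertices and $1\le k<N$, let $d=(N+2)^{\lceil1/\gamma\rceil}$ and let $M\ge30d^2$ be an integer. One can compute in polynomial time a rational data set in $\mathbb R^d$ with labels $\phi(x_1)$ such that, from every starting point in $\Omega_M$:*

1. *The dense mask wins.*
2. *If the graph has a vertex cover of size at most $k$, then a mask with at most $d^\gamma$ input weights wins.*
3. *Such a cover can be read off from every winning mask other than the dense one.*

*All winning masks satisfy $\mathcal L(t)\le\mathcal L(0)\exp(-t/M^C)$, and all other masks lose. Any subnetwork without $w_1$ has loss at least $0.99\,\mathcal L_0$.*

Vertex Cover is NP-complete (Karp, 1972). It is therefore NP-hard to distinguish whether the smallest winning ticket has at most $d^\gamma$ input weights or needs all $d$. This remains true if a ticket only has to reduce the loss below $0.99\,\mathcal L_0$. For random initializations, we obtain a tight bound on the success probability.

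**Corollary 2.5.** *Fix $\gamma,\delta\in(0,\frac12)$. Let $w(0)\sim\mathcal N(0,\mathbf I/d)$ and $a(0)=\|w(0)\|$. Consider data sets on which, with probability at least $1-\delta$, some mask with at most $d^\gamma$ input weights wins. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm with access to the data and the initialization finds a winning mask $S\ne I$ with probability at least $\frac12+\delta$ on all these data sets.*

Probability $\frac12$ is attained by always returning the ground truth mask.

## 3 Consequences for Pruning

**One extra weight suffices for iid Gaussian inputs.** For $\Sigma=\mathbf I$, every nonempty mask wins almost surely. In the population version of the original model, the sparsity gap between LRR and the best rewound ticket is thus a single weight.

**Rewinding also costs balance.** After successful dense training, LRR removes weights that are zero, so the neuron stays balanced. Rewinding removes nonzero initial weights and leaves $a>\|w\|$. For $\Sigma=\lambda\mathbf I$ with $2<\lambda\le3$, this matters: the dense network wins almost surely, but every pruned mask fails with positive probability. Rescaling $a$ repairs all nonempty masks without changing any sign.

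**Overparameterization can prevent a sign flip.** In Theorem 2.1, eigenvalue interlacing shows that enlarging a mask preserves the criterion. Theorem 2.3 shows that this monotonicity depends on the data. For example, there is a data set on which a mask wins exactly when it keeps an odd number of irrelevant inputs, although every mask can represent the target.

**LRR solves an easier problem than IMP.** On the data of Theorem 2.4, balanced dense training converges to $a=1$, $w=e_1$. LRR then removes all irrelevant weights at zero loss. A method that rewinds to initialization must solve Vertex Cover to remove even one. The same holds for rewinding to any later checkpoint that still lies in $\Omega_M$.

## 4 Conclusions

Whether irrelevant weights correct a sign depends on where they steer a shrinking neuron. For Gaussian inputs, one eigenvalue decides this. In general, the dependence on the mask is arbitrary and computationally intractable. Winning tickets can thus be hard to find even when dense training, sparse representation, and pruning after training are all easy.

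Our results concern gradient flow for one neuron without label noise. Theorem 2.1 uses the population loss and does not quantify the failure probability above the threshold. Theorems 2.3 and 2.4 are worst case statements whose samples have polynomially different scales. We have not run experiments, and it remains open how often non-monotone families of winners occur on natural data.

## A Appendix

### A.1 Proofs: Basic Dynamics and Lemma 2.2

Throughout, $a(0)\ge\|w(0)\|>0$ after masking, and $R^2\ge\mathbb E\|x\|^2$. Put $z=aw$, $\rho=\|z\|$, and $F(z)=\mathbb E[y\,\phi(z^Tx)]\ge0$. Then $\mathcal L=\mathcal L_0+Q(z)-F(z)$.

The chain rule holds almost everywhere for any choice of $\phi'(0)$, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Eq. (1) thus gives

$$
\dot{\mathcal L}\le-a^2\|g\|^2,\qquad \frac{d}{dt}\frac{a^2}{2}=\frac{d}{dt}\frac{\|w\|^2}{2}=F(z)-2Q(z)\ge-R^2a^2\|w\|^2. \tag{3}
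$$

We use three facts.

**(F1)** The imbalance $\Delta=a^2-\|w\|^2\ge0$ is conserved (Du et al., 2018). Hence $a^2\ge\rho$, and $a$ and $\|w\|$ are increasing functions of $\rho$. By (3), $w$ never vanishes and $a(t)^2\ge(a(0)^{-2}+2R^2t)^{-1}$. Every time variable with $d\tau\propto a^2dt$ therefore ranges over $[0,\infty)$.

**(F2)** If $\mathcal L(t)\ge\mathcal L_0$, then $F(z)\le Q(z)$ on $[0,t]$. By (3), $a$, $\|w\|$, and $\rho$ are nonincreasing on this interval.

**(F3)** Since $\phi$ is monotone and 1-Lipschitz, we have, as in Yehudai & Shamir (2020),

$$
g^T(z-e_1)\ge H(z):=\mathbb E\big[\mathbf 1_{\{z^Tx>0\}}(z^Tx-y)^2\big].
$$

*Proof of Lemma 2.2.*

**The neuron cannot become dead.** Define

$$
G=\frac{\mathcal L-\mathcal L_0}{\rho^2}=Q(\hat w)-\frac{F(\hat w)}{\rho}.
$$

Let $g_\perp$ be the component of $g$ orthogonal to $w$. Then $\frac{d}{dt}\hat w=-a g_\perp/\|w\|$, so

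$$
\dot G=-\frac{\|g_\perp\|^2}{\|w\|^2}+\frac{F(\hat w)\,\dot\rho}{\rho^2}.
$$

Suppose that $w(t)$ is dead for some $t\ge t_0$. Then $F(\hat w(t))=0$ and $\mathcal L(t)\ge\mathcal L_0$. By (F2), $G$ is nonincreasing on $[0,t]$. Hence $Q(\hat w(t))=G(t)\le G(t_0)\le Q(\hat w(t_0))$, which contradicts the assumption.

**The norm cannot collapse.** Let $\rho_1$ be the minimum in the statement. If the bound fails, there are times $t_0\le t_1<t_2$ with $\rho(t_1)=\rho_1$, $\rho(t_2)=\rho_1/2$, and $\rho\le\rho_1$ in between. Use $d\tau=a^2dt$ and denote $\tau$-derivatives by primes. By (3), $(\log\rho)'\ge-2R^2$, so this interval has $\tau$-length at least $1/(3R^2)$.

On the interval, $\phi(z^Tx)\le\rho_1R\le y_*/2$. Every sample therefore contributes a nonnegative term to

$$
w_1'=a^{-1}\,\mathbb E\big[\phi'(w^Tx)\,(y-\phi(z^Tx))\,x_1\big].
$$

At least one sample with a positive label is active, so $w_1'\ge y_*^2/(2n\,a(t_1))$. But $w_1$ can increase by at most $2\|w(t_1)\|$. It follows that $\rho_1\ge y_*^2/(12nR^2)$, a contradiction. ∎

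### A.2 Proofs: Gaussian Inputs

*Proof of Theorem 2.1.* Let $\lambda=\lambda_{\min}(\Sigma_S)$. Put $\beta=1$ if $\Delta=0$ and $\beta=0$ if $\Delta>0$. Almost surely, $\beta=0$ exactly for the masks that are pruned and not rebalanced. We show that the threshold is $2+\beta$.

Write the kept weights as $w=(-s,u)$. Set $\sigma^2=u^T\Sigma_Su$ and $r^2=s^2+\sigma^2$, and define $\alpha\in[0,\pi]$ by $s=r\cos\alpha$, $\sigma=r\sin\alpha$. Standard Gaussians $U,V$ with correlation $\cos\theta$ satisfy $\mathbb E\,\phi(U)\phi(V)=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$ (Cho & Saul, 2009). Taking $\theta=\pi-\alpha$ yields

$$
Q(z)=\frac{a^2r^2}{4},\qquad F(z)=\frac{ar}{2\pi}(\sin\alpha-\alpha\cos\alpha).
$$

In the time $d\tau=\frac12a^2dt$, differentiation gives

$$
s'=-(1-\kappa)s-\frac{\alpha}{\pi a},\qquad u'=-(1-\kappa)\Sigma_Su,\qquad \kappa=\frac{\sigma}{\pi ar^2}. \tag{4}
$$

**A run that does not win collapses.** The function $H$ is positive outside $\{0,e_1\}$, and it is lower semicontinuous by Fatou's lemma. The trajectory of $z$ is bounded because $\mathcal L$ is coercive in $z$. If the run does not win, $z$ also stays away from $e_1$. If in addition $\inf\rho>0$, then (F1) and (F3) bound $a^2\|g\|^2$ from below, and (3) gives $\mathcal L\to-\infty$.

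Thus $\inf\rho=0$, which implies $\mathcal L\ge\mathcal L_0$ at all times. By (F2), $\rho\to0$ and hence $w\to0$. The inequality $F\le Q$ reads $\sin\alpha-\alpha\cos\alpha\le\pi ar/2$. Its left side increases strictly from $0$ on $[0,\pi]$, so $\alpha\to0$.

**Case $\lambda\le2+\beta$.** Let $\psi$ be the component of $u$ along a unit eigenvector for $\lambda$. Almost surely $\psi(0)\ne0$, and then $\psi$ never vanishes by (4).

Suppose that the run does not win. For all large $\tau$, we have $\alpha\le\pi/4$ and $0<s\le1$. Then $X=|\psi|/s^\lambda$ is finite and positive, and $\alpha\ge\frac\pi4\tan\alpha\ge\frac\pi4\sqrt\lambda\,|\psi|/s$. The terms with $1-\kappa$ cancel in the derivative of $X$:

$$
X'=\frac{\lambda\alpha}{\pi as}\,X\ \ge\ \frac{\lambda^{3/2}}{4}\,\frac{s^{\lambda-2}}{a}\,X^2.
$$

If $\beta=0$, then $s^{\lambda-2}/a\ge1/a(0)$. If $\beta=1$, then $a=\|w\|\le s\sqrt{1+1/\lambda}$, and so $s^{\lambda-2}/a\ge(1+1/\lambda)^{-1/2}$. In both cases $X'\ge cX^2$ for a constant $c>0$. Hence $X$ blows up at a finite $\tau$, a contradiction.

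**Case $\lambda>2+\beta$.** Choose $\eta\in(0,1)$ with $(\lambda+3)\eta<\lambda-2-\beta$, and put $Y=\sigma/(\pi as^2)$. Consider initializations with

$$
s>0,\qquad \pi as<1,\qquad 0<Y<\eta,\qquad\text{and, if }\beta=0,\quad r^2<\eta\Delta.
$$

They form an open set. It is nonempty: fix nonzero pruned weights if there are any, take $s$ small, and then take $u$ small.

As long as $s>0$ and $Y\le\eta$, both $\kappa$ and $\alpha/(\pi as)$ are at most $Y$. By (4), the quantities $s$, $\sigma$, and $\|u\|$ decrease, and so do $r$ and $a$. Moreover, (3) and (4) give

$$
(\log\sigma)'\le-(1-\eta)\lambda,\qquad(\log s)'\ge-1-\eta,\qquad(\log a)'\ge-r^2/a^2.
$$

If $\beta=0$, then $r^2/a^2\le r(0)^2/\Delta\le\eta$. If $\beta=1$, then $r^2/a^2\le r^2/s^2=1+(\pi asY)^2\le1+\eta$. Therefore

$$
(\log Y)'\le-(\lambda-2-\beta)+(\lambda+3)\eta<0.
$$

So $Y<\eta$ and $s>0$ hold forever. The weight $w_1$ stays negative, and the mask does not win. ∎

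### A.3 Proofs: Constructing the Data

Take finitely many pairs $(b_j,\xi_j)\in[0,\infty)\times\mathbb R^I$, one of which is $(1,0)$, and finitely many *tests* $(c_\ell,\zeta_\ell)\in[\frac12,\infty)\times\mathbb R^I$. Define the 1-strongly convex function

$$
q(p)=\tfrac12\|p\|^2+\tfrac12\sum_j\phi(b_j+\xi_j^Tp)^2.
$$

Let $p_S$ be its minimizer among vectors supported on $S$. For $M\ge10$ and $\varepsilon=M^{-8}$, consider the $n$ samples

$$
e_1,\qquad \pm e_i\ \ (i\in I),\qquad(-\varepsilon b_j,\ \xi_j),\qquad(\varepsilon^2c_\ell,\ \varepsilon\zeta_\ell), \tag{5}
$$

with labels $\phi(x_1)$. Only $e_1$ and the samples of the tests have positive labels.

**Proposition A.1.** *Assume $n\le M$ and*

$$
\sum_j(b_j^2+\|\xi_j\|^2)+\sum_\ell(c_\ell^2+\|\zeta_\ell\|^2)\le M. \tag{6}
$$

*From every starting point in $\Omega_M$:*

- *(a) If $\zeta_\ell^Tp_S\le c_\ell-\frac12$ for all $\ell$, then $S$ loses.*
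- *(b) If $\zeta_\ell^Tp_S\ge c_\ell+\frac12$ for some $\ell$, then $\mathcal L(t)\le\mathcal L(0)\exp(-t/M^C)$ for an absolute constant $C$.*

*Proof.* Masking preserves $\Omega_M$. While $w_1<0$, write $w=s(-1,\varepsilon p)$ with $s>0$. The sample $e_1$ is then inactive. In the time $d\tau=a^2dt/n$, Eq. (1) becomes

$$
s'=-\varepsilon^2Bs,\qquad p'=-\Pi_S\Big(\nabla q(p)+\varepsilon^2\sum_\ell r_\ell\zeta_\ell\Big)+\varepsilon^2Bp, \tag{7}
$$

where

$$
r_\ell=\phi'(\zeta_\ell^Tp-c_\ell)\Big(\phi(\zeta_\ell^Tp-c_\ell)-\frac{c_\ell}{as}\Big),\qquad B=\sum_jb_j\,\phi(b_j+\xi_j^Tp)-\varepsilon^2\sum_\ell c_\ell r_\ell.
$$

Put $D=\|p-p_S\|$. Since $\|p_S\|^2\le2q(0)\le M$, we have $1+\|p\|\le M+D$. By (6),

$$
D\le1/M\quad\Longrightarrow\quad|\zeta_\ell^T(p-p_S)|<\tfrac12\ \text{ for all }\ell. \tag{8}
$$

**The direction approaches $p_S$.** Initially, $s\ge1/M$ and $D\le M^2/\varepsilon+\sqrt M$. Consider the time span on which

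$$
s\ge\frac1{2M}\qquad\text{and}\qquad M+D\le\frac{2M^2}{\varepsilon}. \tag{9}
$$

Here $as\ge s^2\ge1/(4M^2)$, so $|r_\ell|\le\|\zeta_\ell\|\|p\|+4M^2c_\ell$. By (6), both $\sum_\ell|r_\ell|\|\zeta_\ell\|$ and $\sum_\ell|r_\ell|c_\ell$ are at most $4M^3(M+D)$, and $|B|\le2M(M+D)$. Strong convexity and (7) give

$$
\begin{aligned}
D'&\le-D+4M^3\varepsilon^2(M+D)+2M\varepsilon^2(M+D)^2\\
&\le-D+8M^3\varepsilon(M+D)\ \le\ -D/2+8M^{-4}.
\end{aligned}
$$

Hence $D(\tau)\le D(0)e^{-\tau/2}+16M^{-4}$. For $\tau\le\tau_0:=1/\varepsilon$, we obtain

$$
\Big|\log\frac{s(\tau)}{s(0)}\Big|\le2M\varepsilon^2\big(2D(0)+2M\tau\big)\le12M^3\varepsilon<\log2.
$$

Both inequalities in (9) thus remain strict up to $\tau_0$, and $D(\tau_0)\le17M^{-4}<M^{-2}$.

**Case (a).** While $D\le1/M$, Eq. (8) gives $\zeta_\ell^Tp<c_\ell$, so $r_\ell=0$ for all $\ell$. No lower bound on $s$ is then needed. We have $|B|\le2M^2$ and $D'\le-D+4M^3\varepsilon^2$. Hence $D\le M^{-2}$ and $s>0$ for all $\tau\ge\tau_0$. The neuron is dead from $\tau_0$ on. Since the loss is nonincreasing, $\mathcal L\ge\mathcal L_0$ at all times.

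**Case (b).** We verify the assumption of Lemma 2.2 at $\tau_0$. Every $w=s(-1,\varepsilon p)$ with $s>0$ satisfies

$$
\frac{n\,Q(\hat w)}{\varepsilon^2}=\frac{q(p)+\frac12\varepsilon^2\sum_\ell\phi(\zeta_\ell^Tp-c_\ell)^2}{1+\varepsilon^2\|p\|^2}. \tag{10}
$$

The gradient of $q$ is $(1+M)$-Lipschitz, and $\Pi_S\nabla q(p_S)=0$. At $\tau_0$, the value (10) is therefore at most

$$
q(p_S)+\tfrac12(1+M)M^{-4}+\tfrac12\varepsilon^2M^3\ \le\ A:=q(p_S)+\tfrac18M^{-2}.
$$

Note that $A\le M$.

Now let $v$ be a dead unit vector supported on the kept coordinates. The sample $e_1$ forces $v_1\le0$. If $v_1=0$, the samples $\pm e_i$ give $nQ(v)\ge\frac12>\varepsilon^2A$.

If $v_1<0$, write $v=s(-1,\varepsilon p)$. Since $v$ is dead, $\zeta_\ell^Tp\le c_\ell$ for all $\ell$, so $D>1/M$ by (8). It follows that $A\varepsilon^2\|p\|^2\le M\varepsilon^2(M^2+1)^2D^2\le D^2/4$, and hence

$$
q(p)\ge q(p_S)+D^2/2>A\,(1+\varepsilon^2\|p\|^2).
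$$

Thus $nQ(v)>\varepsilon^2A$ in this case as well, and Lemma 2.2 applies.

We can take $R=\sqrt M$, and we have $y_*\ge\varepsilon^2/2$ and $n\le M$. Moreover, $\rho\ge1/(4M^2)$ up to $\tau_0$. Consequently, $\rho\ge\rho_*:=\varepsilon^4/(104M^2)$ at all times.

**The convergence rate.** The samples $e_1$, $\pm e_i$, and $(-\varepsilon,0)$ give

$$
nH(z)\ge\varepsilon^2\min\{\|z\|,\|z-e_1\|\}^2.
$$

Since $\|z\|/\|z-e_1\|\ge\rho/(1+\rho)\ge\rho_*/2$, fact (F3) yields $\|g\|\ge\varepsilon^2\rho_*^2\|z-e_1\|/(4M)$. We also have $\mathcal L\le\frac M2\|z-e_1\|^2$ and $a^2\ge\rho_*$. Inserting these bounds into (3) gives $\dot{\mathcal L}\le-M^{-C}\mathcal L$ for an absolute constant $C$. ∎

### A.4 Proofs: Arbitrary Families and Hardness

*Proof of Theorem 2.3.* Use the pairs $(1,0)$ and $(2,-e_i)$ for $i\in I$. Then

$$
q(p)=\tfrac12+\tfrac12\sum_{i\in I}\big(p_i^2+\phi(2-p_i)^2\big),
$$

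and $p_S$ is the indicator vector $\mathbf 1_S$.

Each term of the formula requires $P\subseteq S$ and $P'\cap S=\emptyset$ for some sets $P,P'\subseteq I$. We have $P\ne\emptyset$ because $\emptyset\notin\mathcal F$. Add the test $\zeta=\mathbf 1_P-\mathbf 1_{P'}$, $c=|P|-\frac12$. Then $\zeta^T\mathbf 1_S-c$ equals $\frac12$ if $S$ satisfies the term, and it is at most $-\frac12$ otherwise.

The data set (5) has $3d-1+T\le M$ samples, and the sum in (6) is at most $5d+Td^2$. Proposition A.1 completes the proof. ∎

*Proof of Theorem 2.4.* Identify the vertex set $V$ with a subset of $I$ and choose $h\in I\setminus V$. Use the pairs of the previous proof, and add the pair $(0,\,e_h-e_i-e_j)$ for every edge $\{i,j\}$.

Let $m_S$ be the number of edges with no endpoint in $S$. We claim that $p_S=\mathbf 1_S$, except that

$$
(p_S)_h=\frac{2}{2+m_S}\qquad\text{if }h\in S.
$$

At this point, an edge with an endpoint in $S$ has $p_h-p_i-p_j\le0$ and contributes no gradient. Hence $\partial_iq=0$ for $i\in S\setminus\{h\}$. If $h\in S$, then also $\partial_hq=p_h-(2-p_h)+m_Sp_h=0$. Convexity proves the claim.

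We use two tests:

$$
\zeta_1=3Ne_h-\mathbf 1_V,\quad c_1=3N-k-\tfrac12;\qquad\zeta_2=\mathbf 1_I,\quad c_2=d-\tfrac32.
$$

If $h\in S$ and $m_S=0$, then $\zeta_1^Tp_S-c_1=k+\frac12-|S\cap V|$. Otherwise $(p_S)_h\le\frac23$, so $\zeta_1^Tp_S\le2N\le c_1-\frac12$. For the second test, $\zeta_2^Tp_S-c_2$ equals $\frac12$ if $S=I$ and is at most $-\frac12$ otherwise.

The number of samples and the sum in (6) are both at most $30d^2$. By Proposition A.1, a mask wins at the stated rate if $S=I$, or if $h\in S$ and $S\cap V$ is a vertex cover of size at most $k$. All other masks lose. A cover of size at most $k$ gives a ticket with at most $k+2\le d^\gamma$ input weights.

Finally, a subnetwork without $w_1$ outputs zero on $e_1$. Its loss is at least $1/(2n)$, while $\mathcal L_0\le(1+\varepsilon^4M)/(2n)$. ∎

*Proof of Corollary 2.5.* Apply Theorem 2.4 with $M=\max\{30d^2,\lceil2\sqrt d/\delta\rceil\}$. By (2), $\mathbb P(\Omega_M)\ge\frac12-\frac\delta2$.

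Suppose that the graph has a cover of size at most $k$. Then a mask with at most $d^\gamma$ input weights wins on $\Omega_M$, and $\emptyset$ wins whenever $w_1(0)>0$. The data set thus belongs to the class in the statement. An algorithm with success probability at least $\frac12+\delta$ succeeds while the initialization lies in $\Omega_M$ with probability at least $\delta/2$. In that event, its output $S$ yields a cover $S\cap V$ of size at most $k$.

We therefore run the algorithm and accept if $S\cap V$ is such a cover. The algorithm reads polynomially many bits of the initialization, and these can be sampled in polynomial time up to total variation error $\delta/4$. The procedure accepts every yes-instance with probability at least $\delta/4$ and never accepts a no-instance. Hence Vertex Cover lies in RP. ∎
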